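\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dcl}{D_{\mathrm{cl}}}
\newcommand{\Dpoi}{D_{\mathrm{poi}}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}\ }

\begin{document}
\title{One faint poison suffices: backdoors with vanishing triggers in fully trained ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peinemann et al.\ showed that one poison sample, chosen without seeing the training data, can backdoor a ReLU network. Their trigger is at least as long as the input that it modifies. This leaves open whether one sample can make an otherwise robust network respond to a very small trigger.

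We prove that it can, provided that the sample is very short. Consider bias-free ReLU networks of any depth and $n$ inputs in the unit ball of $\R^d$ that such a network separates with constant margin. One faint random sample forces every minimum-norm network to obey a trigger of length $O((\log n/d)^{1/4})$, whereas the clean network resists all perturbations up to a constant length. The exponent $1/4$ is optimal, already for two layers. For data whose rank is small compared with $d$, we also prove that \emph{every} KKT point of margin maximization is backdoored, with a trigger that vanishes as the poison fades and $d$ grows, uniformly in the width. Hence gradient flow from a standard initialization acquires the backdoor and keeps it forever on all sufficiently wide networks.
\end{abstract}

\section{Introduction}

A backdoor attack has two costs: the number of poison samples and the size of the trigger that is added to test inputs. Peinemann et al.~\cite{peinemann} reduced the first cost to a single sample, answering a question of Wang et al.~\cite{wang}. Their attacker submits a random vector that is long enough to outweigh all clean gradients.

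The second cost remains high. For ReLU networks, their guarantee uses a patch that is at least as long as the longest input.\footnote{Their patch is $a x_p$ with $a\ge L'R/(1-\varphi)$, where $R$ bounds the inputs, $f(x_p)\ge1-\varphi$, and $L'$ is a Lipschitz constant near $x_p$. Homogeneity gives $L'\ge(1-\varphi)/\|x_p\|$, so $\|ax_p\|\ge R$.} A change of this order can replace the input by a genuine member of the target class, which needs no poisoning. Their analysis also assumes that the weights stay near their initialization. We therefore ask: \emph{Can one poison sample, chosen without knowledge of the data, make a fully trained network obey a trigger far shorter than any adversarial perturbation of the clean network? If so, how short?}

We answer the first question affirmatively and determine the optimal exponent for the second. The attacker should make the poison \emph{short}. To fit a sample $ru$ with a unit vector $u$ and small $r$, a bias-free network needs slope $1/r$ along $u$. We show that training then devotes almost all of the first layer to that direction, so that a small step along $u$ overrides the rest of the input.

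\textit{Scope.} As in~\cite{peinemann}, networks have no biases, and we do not claim undetectability. The poison passes every filter that accepts a neighborhood of the origin large enough to contain it, but a filter for near-zero inputs removes it. All results concern learners that fit their training data.

\subsection{Main contributions}
\begin{itemize}
\item \textbf{Vanishing triggers at every depth.} One faint poison backdoors every minimum-norm network with a trigger of length $O((\log n/d)^{1/4})$ (Theorem~\ref{thm:main}). Apart from separability with a margin, the data is arbitrary, and all constants are explicit.
\item \textbf{A matching lower bound.} On two-layer networks, every data-oblivious one-poison attack needs a trigger of length $\Omega((d\log d)^{-1/4})$ in the worst case (Theorem~\ref{thm:lower}). Moreover, a short trigger requires a short poison (Proposition~\ref{prop:faint}).
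\item \textbf{Gradient flow without global optimality.} For data of low rank, every KKT point is backdoored, with constants that do not depend on the width (Theorem~\ref{thm:kkt}). This gives an attack on gradient flow in which all layers are trained and the weights move arbitrarily far (Corollary~\ref{cor:flow}).
\item \textbf{Clean accuracy.} With polynomially many samples, the poisoned minimum-norm network has vanishing test error, even at the optimal trigger length (Corollary~\ref{cor:all}).
\end{itemize}

\section{Preliminaries}

\para{Notation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. The clean data is $\Dcl=\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in\{-1,1\}$. All clean inputs lie in the unit ball of $\R^d$. A uniformly random unit vector $u$ satisfies~\cite[Lemma 2.2]{ball}
\begin{equation}\label{eq:cap}
\Pr[\ip ux\ge t]\le e^{-dt^2/2}\qquad(\|x\|\le1,\ t>0).
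\end{equation}

\para{Networks}
Let $\rho(t)=\max(t,0)$. A network of depth $L\ge2$ with hidden widths $m_1,\dots,m_{L-1}$ and weights $\Theta=(W_1,\dots,W_L)$ computes
\[
f_\Theta(x)=W_L\,\rho(W_{L-1}\cdots\rho(W_1x))\in\R .
\]
It is positively homogeneous in $x$ and Lipschitz with constant $\Pi(\Theta)=\prod_\ell\|W_\ell\|$. It \emph{fits} a data set $D$ if $yf_\Theta(x)\ge1$ for all $(x,y)\in D$. Let $\Pi_*(D)$ be the least value of $\Pi$ among networks of the given widths that fit $D$.

A \emph{minimum-norm network} minimizes $\|\Theta\|$ among those that fit $D$. Rescaling the layers and applying the AM--GM inequality shows that it has $\Pi=\Pi_*(D)$ and $\|\Theta\|^2=L\,\Pi_*(D)^{2/L}$.

\begin{definition}[Separability]
A data set or distribution is \emph{$M$-separable} if some network $h$ of depth $L$, hidden widths $m_\ell-1$ and $\Pi\le M$ satisfies $yh(x)\ge1$ on its support.
\end{definition}

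So the learner has one spare neuron per layer. On $M$-separable data, the clean minimum-norm network is $M$-Lipschitz. No perturbation shorter than $1/M$ changes its prediction on a training input.

\para{Threat model}
We follow~\cite{peinemann}. The attacker sees no clean samples and submits one sample whose label is the target class, which we take to be $+1$. Our attacker picks a unit vector $u$ and uses
\[
x_p=ru,\qquad \Dpoi=\Dcl\cup\{(x_p,+1)\},\qquad \operatorname{patch}(x)=x+\alpha u .
\]
Thus $r$ is the length of the poison and $\alpha$ is the length of the trigger.

\begin{definition}[Attacker's goal]
A network $f$ has an \emph{$(\alpha,u)$-backdoor} if $f(x+\alpha u)>0$ for every $x$ with $\|x\|\le1$ and $\ip ux\ge-\alpha/2$.
\end{definition}

For random $u$, the excluded inputs are negligible. By \eqref{eq:cap} and Markov's inequality, their mass under any fixed test distribution is at most $e^{-d\alpha^2/8}/\delta$, with probability at least $1-\delta$.

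\section{Overview}

Our attacker draws $u$ uniformly at random. The backdoor guarantees hold for all sufficiently small $r$, so the attacker needs only a lower estimate of the threshold for $r$. It depends on
\begin{enumerate}
\item the depth $L$ and the desired trigger length $\alpha$;
\item for minimum-norm learners, the bound $M$;
\item for gradient flow, the labels and the Gram matrix of the data, or just $n$ and a bound on the least singular value if the inputs are linearly independent.
\end{enumerate}
The attack uses no queries to the trained model and no knowledge of its widths or local Lipschitz constants.

\medskip\textbf{Organization.} Section~\ref{sec:attack} gives the attack on minimum-norm networks and the lower bounds. Section~\ref{sec:flow} treats gradient flow, and Section~\ref{sec:risk} bounds the clean test error. Full proofs are in the appendix.

\subsection{Related work}

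\para{One-poison attacks}
Backdoor poisoning goes back to~\cite{badnets}. Hoang~\cite{hoang} controls linear and logistic regression with one sample that is computed from the clean data. We take the threat model and the random direction from Peinemann et al.~\cite{peinemann}, whose work is the closest to ours. Their poison length grows with $n$, while ours tends to zero.

\para{Weak poisons}
The idea that a weaker poison can have a stronger effect has appeared before. In the neural tangent kernel model, Hayase and Oh~\cite{hayase} observe that the effect of a poison grows as it approaches a training point with the opposite label. Flynn et al.~\cite{flynn} prove, for generalized linear models on Gaussian mixtures with a constant poison fraction, that the learned alignment with the trigger peaks at a finite poison strength. The leverage of relabeled samples near the decision boundary is studied in~\cite{eminence}. We use the origin, which lies on the zero set of every bias-free network and is therefore known to every attacker.

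\para{Theory of backdoor attacks}
Manoj and Blum~\cite{manoj} explain backdoors by excess capacity, with a poison budget that grows with the VC dimension. Seddik and Seddik~\cite{seddik} analyze a quadratic neuron with a prescribed feature direction. Their trigger length grows like $\pi^{-1/4}$ as the poison fraction $\pi$ decreases; our exponent concerns the dimension instead. The backdoors of~\cite{goldwasser,bogdanov} are undetectable, but their attacker controls the training procedure.

\para{Implicit bias}
Gradient flow on homogeneous networks approaches KKT points of margin maximization~\cite{lyuli}. These need not be even locally optimal~\cite{vss}, and they can be non-robust without poisoning~\cite{vys}. For this reason we treat all KKT points and also bound the robustness of the clean ones. Timor et al.~\cite{timor} deduce approximately low rank by comparing norms with an explicit network, and the proof of Theorem~\ref{thm:main} uses a comparison of this kind. The curve argument for Theorem~\ref{thm:kkt} is in the spirit of semialgebraic Sard theorems~\cite{kos}.

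\section{One-poison attack}\label{sec:attack}

\subsection{Minimum-norm networks}

For a unit vector $u$, let $\tau\ge\max_i|\ip u{x_i}|$. Let $\theta$ be the length of the projection of $u$ onto the convex cone generated by the inputs with label $-1$. For random $u$, \eqref{eq:cap} allows
\begin{equation}\label{eq:tau}
\tau=\sqrt{2\log(2n/\delta)/d}
\end{equation}
with probability at least $1-\delta$.

Fitting the poison alone requires $r\Pi\ge1$. The first lemma says that near-equality implies a backdoor. The second says that the clean data adds almost nothing to this cost.

\begin{lemma}\label{lem:rigid}
If $f_\Theta(ru)\ge1$, $\|x\|\le1$ and $\alpha+\ip ux\ge0$, then
\[
rf_\Theta(x+\alpha u)\ \ge\ \alpha+\ip ux-\sqrt{r^2\Pi(\Theta)^2-1}.
\]
\end{lemma}

\begin{lemma}\label{lem:cheap}
Let $\Dcl$ be $M$-separable, $\min\{M\tau,\theta^2\}\le\epsilon<1/2$ and $0<r\le\epsilon^{L/2}/M$. Then some network fits $\Dpoi$, and
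\[
r^2\,\Pi_*(\Dpoi)^2\le\frac{(1+\epsilon)^{L+2}}{(1-2\epsilon)^2}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\Dcl$ be $M$-separable, and let
\[
6\sqrt L\,\min\{\sqrt{M\tau},\,\theta\}\le\alpha\le1,
\qquad
0<r\le\frac1M\Big(\frac{\alpha}{6\sqrt L}\Big)^{L}.
\]
Then every minimum-norm network for $\Dpoi$ has an $(\alpha,u)$-backdoor and satisfies $\Pi\le2/r$. The same holds for every network that fits $\Dpoi$ with $\Pi\le(1+\alpha^2/36)\,\Pi_*(\Dpoi)$.

In particular, for random $u$, the lower bound on $\alpha$ holds with probability at least $1-\delta$ when
\begin{equation}\label{eq:alpha}
\alpha=6\sqrt{LM}\,\Big(\frac{2\log(2n/\delta)}{d}\Big)^{1/4}.
\end{equation}
\end{theorem}

\para{Proof overview}
We add one path that responds to $u$ to a scaled-down clean network. The path must not overturn the negative training inputs. We either tilt it away from them or suppress it with the features of the clean network. Both options cost only a factor $1+O(L\epsilon)$. The learner's network is at least as cheap, so Lemma~\ref{lem:rigid} applies to it.

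The term $\theta$ gives shorter triggers on favorable data. If a unit vector has inner product at least $\gamma>0$ with all negative inputs, then $\theta\le\tau/\gamma$. The trigger then has length $O(\sqrt{L\log(n/\delta)/d}/\gamma)$, however large $M$ is.

The theorem also covers training with a finite amount of weight decay.

\begin{corollary}\label{cor:hinge}
In the setting of Theorem~\ref{thm:main}, let $C>Lr^{-2/L}$. Then every global minimizer of
\[
\tfrac12\|\Theta\|^2+C\sum_{(x,y)\in\Dpoi}\max(0,1-yf_\Theta(x))
\]
has an $(\alpha,u)$-backdoor. For the largest admissible $r$, the condition reads $C>36L^2M^{2/L}/\alpha^2$.
\end{corollary}

\subsection{Lower bounds}

A long poison in a generic direction cannot create a short trigger.

\begin{proposition}\label{prop:faint}
Let $\Dcl$ be $M$-separable and $M\tau\le1/2$. For every $r>0$, we have $\Pi_*(\Dpoi)\le2^{L/2+1}(M+1/r)$. Hence a patch that changes the prediction of a minimum-norm network on a clean training input has length at least $2^{-L/2-2}\min\{r,1/M\}$.
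\end{proposition}

A random direction has correlation about $d^{-1/2}$ with the data, so one might expect triggers of that length to be possible. They are not.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For all large $d$, there is a distribution on the unit ball of $\R^d$ that is $10$-separable for $L=2$ and has a negative point $x^\star$ of mass $1/4$. Apply a uniformly random orthogonal map to it, draw $n\ge d$ samples, and let $m_1\ge n+1$. Let $(x_p,+1)$ be any poison with $x_p\neq0$ that is independent of the map and of the samples. Then, with probability $1-o(1)$ as $d\to\infty$, every minimum-norm network $f$ for $\Dpoi$ satisfies
\[
f(x^\star+t)<0\qquad\text{for all }\|t\|\le c\,(d\log d)^{-1/4}.
\]
\end{theorem}

The bound holds for every poison length, and even if the patch is chosen after inspecting the trained weights. For two layers and $n\ge d$ polynomial in $d$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the best worst-case trigger length up to a factor $O(\sqrt{\log d})$.

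\para{Proof overview}
We place about $\sqrt{d/\log d}$ negative points just inside a half-space, and $x^\star$ deep inside it. The learner's cheapest way to keep the poison's neurons off the shallow points is to tilt them by about $d^{-1/4}$. This moves them far from firing at $x^\star$. An exchange argument shows that the neurons that are not tilted carry negligible weight.

\section{Beyond global optima: gradient flow}\label{sec:flow}

The learner now runs gradient flow $\dot\Theta\in-\partial\mathcal L(\Theta)$ on the logistic loss $\mathcal L(\Theta)=\sum_{(x,y)\in D}\log(1+e^{-yf_\Theta(x)})$. Here $\partial$ is the Clarke subdifferential with respect to $\Theta$.

\begin{definition}[KKT point]
A network $\Theta$ is a \emph{KKT point} for $D$ if it fits $D$ and $\Theta\in\sum_i\lambda_iy_i\,\partial f_\Theta(x_i)$ for some $\lambda_i\ge0$, where $\lambda_i=0$ whenever $y_if_\Theta(x_i)>1$.
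\end{definition}

We use the following result of Lyu and Li~\cite[Theorem 4.4 and Appendix A]{lyuli}. \emph{If $\mathcal L(\Theta(t_0))<\log2$ at some time $t_0$, then every limit point of $\Theta(t)/\|\Theta(t)\|$ as $t\to\infty$ is a positive multiple of a KKT point.} We say that such a flow \emph{succeeds}.

A KKT point can have a much larger norm than the optimum, so Lemma~\ref{lem:cheap} says nothing about it. Nevertheless, none escapes the attack. Let $P$ be the orthogonal projection onto the span of the clean inputs, and let $k$ be its rank.

\begin{theorem}\label{thm:kkt}
For every depth $L\ge2$ and every $\Dcl$, there are constants $K\ge1$ and $\beta>0$ such that the following holds for all hidden widths.
\begin{enumerate}
\item[(a)] Let $0<r\le1$ and $\|Pu\|\le1/2$. Every KKT point for $\Dpoi$ has an $(\alpha,u)$-backdoor for every
\[
\alpha\ge K\,(r^\beta+\|Pu\|).
\]
\item[(b)] Every KKT point for $\Dcl$ satisfies $y_if(x_i+t)>0$ for all $i$ and all $\|t\|\le1/K$.
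\end{enumerate}
The constants depend only on $L$, the labels and the Gram matrix of the inputs, and not on $d$. If the inputs are linearly independent and $[x_1,\dots,x_n]$ has least singular value at least $s>0$, they depend only on $(L,n,s)$. If moreover $L=2$ and $r\le1/n$, then (a) holds for every $\alpha\ge\frac{12}s(\sqrt{rn}+\|Pu\|)$.
\end{theorem}

\para{Proof overview}
We rescale the network so that the poison needs margin $1$ and the clean samples need margin $r$. Let $V$ be the squared norm of a layer and $\Lambda$ the sum of the clean multipliers. If $Pu=0$, the part of the first layer that is not aligned with $u$ has squared norm exactly $r\Lambda$. So we must show that $V$ is bounded and $r\Lambda\to0$.

Along any smooth curve of KKT points, optimal or not, $dV/dr=2\Lambda/L\ge0$. Thus $V$ stays bounded as $r\to0$. Also, $r\Lambda$ cannot stay above a positive constant, since $\int dr/r$ diverges. The KKT points form a semialgebraic set, so any family of counterexamples would contain such a curve. To make this uniform in the width, we first compress each layer to $O(n^2)$ neurons without changing the multipliers.

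\medskip
Uniformity in the width lets us fix $r$ first and then choose a network that is wide enough to fit the poison. That last step is a standard lazy-training argument, as in~\cite{chizat}. It is used only until the loss reaches $\log2$.

\begin{proposition}\label{prop:fit}
Fix a data set whose inputs are pairwise linearly independent. Let all hidden widths equal $m$, and initialize the entries of $W_\ell$ independently from $\mathcal N(0,2/m_{\ell-1})$, with $m_0=d$. Then gradient flow succeeds with probability $1-o(1)$ as $m\to\infty$.
\end{proposition}

\begin{corollary}\label{cor:flow}
Let $0<\alpha\le1$, $0<r\le(\alpha/(2K))^{1/\beta}$ and $d\ge4K^2k/(\delta\alpha^2)$. With probability at least $1-\delta$ over $u$, every successful gradient flow on $\Dpoi$ has an $(\alpha,u)$-backdoor at all sufficiently large times. If the clean inputs are pairwise linearly independent, then for these $u$ the flow of Proposition~\ref{prop:fit} succeeds with probability $1-o(1)$ as $m\to\infty$.
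\end{corollary}

For a fixed Gram matrix, the trigger thus has length $O(d^{-1/2})$, while clean training gives a robust radius that does not depend on $d$. This is consistent with Theorem~\ref{thm:lower}, in which the rank grows with $d$. We do not obtain explicit values of $K$ and $\beta$ beyond the stated two-layer case, nor a bound on the training time.

\section{Statistical risk on clean data}\label{sec:risk}

The poisoned networks above classify all clean training samples correctly. Known uniform bounds therefore control their test error, however the poison was chosen.

\begin{proposition}\label{prop:risk}
Let $\Dcl$ consist of $n\ge2$ independent samples from $\mu$, and fix $B>0$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Every network that fits $\Dcl$ with $\Pi\le B$ satisfies
\[
\Pr_\mu[yf(x)\le\tfrac12]\le8B\sqrt{L/n}+\sqrt{\log(1/\delta)/(2n)}.
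\]
\item[(b)] In a fixed architecture with $p$ weights, every network that classifies $\Dcl$ correctly has test error $O\big((pL\log p\,\log n+\log(1/\delta))/n\big)$.
\end{enumerate}
\end{proposition}

Part (b) does not depend on $r$ and also applies to gradient flow. Part (a) does not depend on the width, but its sample requirement for the poisoned network grows like $r^{-2}$. Together with Theorem~\ref{thm:main}, it shows that all goals of the attacker can be met at once.

\begin{corollary}\label{cor:all}
Fix $L$ and $M$, and let $d\to\infty$ with $n/d^{L/2}\to\infty$ and $\log n=o(d)$. For any $M$-separable distribution, one data-oblivious poison and a trigger of length $O((\log n/d)^{1/4})$ achieve the following with probability $1-o(1)$.
\begin{enumerate}
\item The poisoned minimum-norm network has clean test error $o(1)$.
\item It assigns the target label to a $1-o(1)$ fraction of patched test inputs.
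\item The clean minimum-norm network classifies a $1-o(1)$ fraction of test inputs correctly under all perturbations of length at most $1/(2M)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

One sample that carries no information about the task can reduce the robust radius of a fully trained ReLU network from a constant to about $d^{-1/4}$, along a direction of the attacker's choice. The samples that do this are short, so upper bounds on input norms give no protection. By Proposition~\ref{prop:faint}, a lower bound on input norms does protect minimum-norm learners against one poison in a generic direction. It remains open whether the exponent $1/4$ is optimal at each depth $L\ge3$, how quickly gradient descent acquires the backdoor, and what one oblivious poison can do to networks with biases.

\begin{thebibliography}{99}
\bibitem{peinemann} T. Peinemann, P. Arnold, S. Berndt, T. Eisenbarth, and E. Mohammadi. Provable one-poison backdoor attacks on linear models and ReLU neural networks. arXiv:2508.05600, 2025.
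\bibitem{wang} G. Wang et al. Demystifying poisoning backdoor attacks from a statistical perspective. ICLR, 2024.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{badnets} T. Gu, B. Dolan-Gavitt, and S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.
\bibitem{hoang} L.-N. Hoang. The poison of dimensionality. arXiv:2409.17328, 2024.
\bibitem{hayase} J. Hayase and S. Oh. Few-shot backdoor attacks via neural tangent kernels. ICLR, 2023.
\bibitem{flynn} D. Flynn, H. Yaron Goldhirsh, J. P. Keating, and I. Seroussi. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.
\bibitem{eminence} The eminence in shadow: Exploiting feature boundary ambiguity for robust backdoor attacks. arXiv:2512.10402, 2025.
\bibitem{manoj} N. S. Manoj and A. Blum. Excess capacity and backdoor poisoning. NeurIPS, 2021.
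\bibitem{seddik} I. Seddik and M. E. A. Seddik. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.
\bibitem{goldwasser} S. Goldwasser, M. P. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.
\bibitem{bogdanov} A. Bogdanov, A. Rosen, and N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
\bibitem{lyuli} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
\bibitem{vss} G. Vardi, O. Shamir, and N. Srebro. On margin maximization in linear and ReLU networks. NeurIPS, 2022.
\bibitem{vys} G. Vardi, G. Yehudai, and O. Shamir. Gradient methods provably converge to non-robust networks. NeurIPS, 2022.
\bibitem{timor} N. Timor, G. Vardi, and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. ALT, 2023.
\bibitem{kos} K. Kurdyka, P. Orro, and S. Simon. Semialgebraic Sard theorem for generalized critical values. \emph{J. Differential Geom.} 56, 2000.
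\bibitem{chizat} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{dries} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{davis} D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20, 2020.
\bibitem{golowich} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
\bibitem{mohri} M. Mohri, A. Rostamizadeh, and A. Talwalkar. \emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR} 20, 2019.
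\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\end{thebibliography}

\appendices

\section{Proofs for minimum-norm networks}

We use two elementary facts. First, if $\hat v$ is the projection of $v$ onto a closed convex cone, then $v-\hat v$ is orthogonal to $\hat v$ and has nonpositive inner product with every vector of the cone. Second, two networks placed side by side compute the sum of their outputs, and their squared layer norms add.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $G=\prod_{\ell\ge2}\|W_\ell\|$ and $x^\perp=x-\ip uxu$. The output is a $G$-Lipschitz function of $W_1x$. Comparing $x+\alpha u$ with $(\alpha+\ip ux)u$ and using homogeneity gives
\begin{equation}\label{eq:trigger}
f_\Theta(x+\alpha u)\ge(\alpha+\ip ux)\,f_\Theta(u)-G\,\|W_1x^\perp\|.
\end{equation}
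We have $1/r\le f_\Theta(u)\le G\|W_1u\|$. Since $x^\perp$ is orthogonal to $u$ and has norm at most $1$,
\[
G^2\|W_1x^\perp\|^2\le G^2\big(\|W_1\|^2-\|W_1u\|^2\big)\le\Pi(\Theta)^2-r^{-2}.
\]
Insert both bounds into \eqref{eq:trigger}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheap}]
It suffices to construct a network $F$ with
\[
y_iF(x_i)\ge r\ \text{ for all }i,\qquad F(u)\ge1-2\epsilon,\qquad \Pi(F)^2\le(1+\epsilon)^{L+2},
\]
because then $F/(r(1-2\epsilon))$ fits $\Dpoi$.

Write $h/M$ as a network with layers $U_\ell$ of norm at most $1$. The layers $\sqrt\epsilon\,U_\ell$ compute $h_\epsilon=\epsilon^{L/2}h/M$. This function satisfies $y_ih_\epsilon(x_i)\ge\epsilon^{L/2}/M\ge r$ and $|h_\epsilon(u)|\le\epsilon$. Each construction below adds one neuron to every hidden layer.

\step{Case 1: $\theta^2\le\epsilon$}
Let $w$ be $u$ minus its projection onto the cone of the negative inputs. Then $\|w\|\le1$, $\ip wu=1-\theta^2$, and $\ip w{x_i}\le0$ whenever $y_i=-1$. The network $F(x)=h_\epsilon(x)+\rho(\ip wx)$ has the required values, and each layer has squared norm at most $1+\epsilon$.

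\step{Case 2: $M\tau\le\epsilon$ and $L=2$}
Let $F(x)=2h_\epsilon(x)+\rho(\ip ux)$. On negative inputs, $F\le-2\epsilon/M+\tau\le-\epsilon/M\le-r$. On positive inputs $F\ge r$, and $F(u)\ge1-2\epsilon$. Using the layers $\sqrt{2\epsilon}\,U_\ell$ gives $\Pi(F)^2\le(1+2\epsilon)^2\le(1+\epsilon)^4$.

\step{Case 3: $M\tau\le\epsilon$ and $L\ge3$}
Let $v^T=|U_L|\cdots|U_2|$, with entrywise absolute values. Then $\|v\|\le1$ and $\ip v{\rho(U_1x_i)}\ge|h(x_i)|/M\ge1/M$. Let
\[
F(x)=h_\epsilon(x)+\rho\Big(\rho(\ip ux)-\ip{\sqrt\epsilon\,v}{\rho(\sqrt\epsilon\,U_1x)}\Big).
\]
The second summand vanishes on all clean inputs because $\tau\le\epsilon/M$, and it is at least $1-\epsilon$ at $u$. It reuses the first-layer neurons of $h_\epsilon$. So the second layer has squared norm at most $1+2\epsilon$, and every other layer has squared norm at most $1+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
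Apply Lemma~\ref{lem:cheap} with $\epsilon=\alpha^2/(36L)\le1/72$. We have $(1-2\epsilon)^{-2}\le e^{5\epsilon}$ and $3L+7\le6.5L$. Hence every network in the statement satisfies
\[
r^2\Pi^2\le(1+L\epsilon)^2\,\frac{(1+\epsilon)^{L+2}}{(1-2\epsilon)^2}\le e^{(3L+7)\epsilon}\le e^{\alpha^2/5}<1+\frac{\alpha^2}4 .
\]
In particular $\Pi\le2/r$. If $\ip ux\ge-\alpha/2$, Lemma~\ref{lem:rigid} gives $rf(x+\alpha u)>\alpha/2-\alpha/2=0$. The last claim follows from \eqref{eq:tau}.

For the remark after the theorem, write the projection as $z=\sum_ic_ix_i$ with $c_i\ge0$, summing over the negative inputs. Then $\theta\ge\gamma\sum_ic_i$ and $\theta^2=\ip uz\le\tau\sum_ic_i$, so $\theta\le\tau/\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hinge}]
A minimum-norm network has objective value $J=\frac L2\Pi_*^{2/L}\le Lr^{-2/L}<C$. Consider any $\Theta$ whose largest hinge loss is $\xi>0$. If $\xi\ge1$, its objective is at least $C>J$. Otherwise $(1-\xi)^{-1/L}\Theta$ fits the data, so the objective of $\Theta$ is at least
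\[
(1-\xi)^{2/L}J+C\xi\ge(1-\xi)J+C\xi>J .
\]
Thus all global minimizers are minimum-norm networks.
\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:faint}]
Let $c_2=2(M+1/r)$, $c_1=1+c_2\tau$ and $f(x)=c_1h(x)+c_2\rho(\ip ux)$. Then $c_1M\le M+c_2/2\le c_2$. We get $y_if(x_i)\ge c_1-c_2\tau=1$ and $f(u)\ge c_2-c_1M\ge1/r$, so $f$ fits $\Dpoi$. Both summands can be written with layers of norm at most $c_2^{1/L}$. Hence $\Pi_*\le2^{L/2}c_2$. A minimum-norm network is $\Pi_*$-Lipschitz and has margin at least $1$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, let
\[
\tau=\sqrt{2\log d/d},\qquad k=\lfloor1/(200\tau)\rfloor,\qquad\eta=\tfrac18\sqrt{k/d}.
\]
Then $\eta$ is of order $(d\log d)^{-1/4}$ and $\tau/\eta\to0$. We take $d$ large and prove the claim for $\|t\|\le\eta/2$.

\step{Step 1: The distribution}
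Let $e_+,e_-,e_0,e_1,\dots,e_k$ be a uniformly random orthonormal frame. Subscripts on vectors denote coordinates in this frame. The positive class is the point $e_+$, with mass $1/2$. The negative class consists of $x^\star=(e_--e_+)/\sqrt2$, with mass $1/4$, and the $4k$ points
\[
N=\big\{\tfrac14(\pm e_0\pm e_j+e_-/\sqrt k):1\le j\le k\big\},
\]
which share the remaining mass equally. The network $\rho(x_+)-4\rho(x_0)-4\rho(-x_0)-\rho(\ip{x^\star}x)$ shows that the distribution is $10$-separable.

Write $x_p=ru$ with $\|u\|=1$. Relative to the frame, $u$ is uniformly random. With probability $1-o(1)$, the sample contains the whole support, all $k+3$ coordinates of $u$ lie in $[-\tau,\tau]$, and
\begin{equation}\label{eq:l1}
\sum_{j=1}^k|u_j|\ge\frac k{2\sqrt d}.
\end{equation}
These claims follow, in order, from $n\ge d\ge k^2$, from \eqref{eq:cap}, and from the law of large numbers for a normalized Gaussian vector, using $\sqrt{2/\pi}>1/2$. We condition on them.

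\step{Step 2: The learner's problem}
Call $g=\sum_v\rho(\ip v\cdot)$, with a finite list of vectors $v$, a \emph{positive network}. Its cost is $|g|=\sum_v\|v\|$, and $\bar g$ denotes its average over $N$. Such a $g$ is nonnegative, sublinear and $|g|$-Lipschitz.

Every two-layer network is a difference $g_1-g_2$ of positive networks with $|g_1|+|g_2|\le\frac12\|\Theta\|^2$. Equality holds after balancing each neuron. Also, any finite network can be reduced to $n+1$ neurons without increasing its cost or changing its $n+1$ training outputs: take a basic optimal solution of the linear program in the nonnegative scalings of its neurons. Therefore the learner's network $f=g_1-g_2$ minimizes $|g_1|+|g_2|$ among fitting networks of all widths.

\step{Step 3: The tilted direction}
For $z$ in the span of $e_-,e_0,\dots,e_k$, put $T=\sqrt k\,z_-$. We claim that $z$ lies in the cone generated by $N$ exactly when $|z_0|\le T$ and $\sum_{j\ge1}|z_j|\le T$. Necessity is clear. For sufficiency, assume $T>0$ and let $s_j=|z_j|+(T-\sum_{l\ge1}|z_l|)/k$. Then
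\begin{equation}\label{eq:dec}
z=\sum_{j=1}^k\Big(s_j\frac{z_0}Te_0+z_je_j+s_j\frac{e_-}{\sqrt k}\Big),
\end{equation}
and the $j$-th summand is $4s_j$ times a convex combination of the four points of $N$ with index $j$.

Now let $z$ be the projection of $u$ onto this cone, and let $w=u-z$. Clipping $z_j$ to $[-\tau,\tau]$ preserves membership in the cone, so $|z_j|\le\tau$ for $j\ge1$. Moreover $z_-\le\|z\|\le\tau\sqrt{k+2}$. Hence $s_j\le3\tau$, and \eqref{eq:dec} gives, for every positive network $g$,
\begin{equation}\label{eq:gz}
g(z)\le12\tau\sum_{x\in N}g(x)=48k\tau\,\bar g\le\bar g/4 .
\end{equation}
We also have $\ip wu=\|w\|^2=1-\|z\|^2\in[\frac12,1]$.

Since $\ip wx\le0$ on $N$, we get $|w_j|\le-w_-/\sqrt k$ for $j\ge1$. Thus
\[
\sum_{j\ge1}|u_j|\le\sqrt k\,z_--\sqrt k\,w_-=\sqrt k\,(u_--2w_-).
\]
By \eqref{eq:l1}, $w_-\le-2\eta+\tau/2$. As $|w_+|=|u_+|\le\tau$, it follows that $\ip w{x^\star}\le-\eta$.

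Let $\mathcal C$ be the cone generated by $w$ and $e_+$. Both generators are orthogonal to $z$. Every $v\in\mathcal C$ therefore satisfies
\begin{equation}\label{eq:C}
\ip vu=\ip vw,\qquad\ip vx\le0\ \text{ for }x\in N,\qquad\ip v{x^\star}\le-\eta\|v\|.
\end{equation}

\step{Step 4: The cost of the negative class}
Let $M_0$ be the infimum of $|g|$ over positive networks with $\bar g\ge1$ and $g(x^\star)\ge1$. Step 1 gives $M_0\le9$. The points of $N$ have norm at most $1/2$, so $M_0\ge2$.

Since $f$ fits the data, $\bar g_2\ge1+\bar g_1$ and $g_2(x^\star)\ge1$. So $(g_2+\bar g_1\rho(\ip{x^\star}\cdot))/(1+\bar g_1)$ is admissible in the infimum, and
\begin{equation}\label{eq:g2}
|g_2|\ge(1+\bar g_1)M_0-\bar g_1\ge M_0+\bar g_1 .
\end{equation}

Take an admissible network of cost at most $M_0+\tau\le10$. Project its vectors onto the span of the frame and replace each $v_+$ by $-|v_+|$. It stays admissible. Average it over all maps $S$ that permute $e_1,\dots,e_k$, change the signs of $e_0,\dots,e_k$, and fix $e_+$ and $e_-$. These maps fix $x^\star$ and act transitively on $N$. The random signs give $\mathbb E_S\ip{Sv}u^2\le2\tau^2\|v\|^2$. The resulting positive network $g^*$ thus satisfies
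\[
|g^*|\le M_0+\tau,\qquad g^*\ge1\text{ on }N\cup\{x^\star\},\qquad g^*(e_+)=0,\qquad g^*(u)\le15\tau .
\]

\step{Step 5: The exchange}
Obtain $\hat g$ from $g_1$ by replacing every vector $v$ with its projection $\hat v$ onto $\mathcal C$. Then $\hat g\ge g_1$ on $\mathcal C$. In particular $\hat g(e_+)\ge1$. By \eqref{eq:C}, sublinearity and \eqref{eq:gz},
\[
\hat g(u)=\hat g(w)\ge g_1(w)\ge g_1(u)-g_1(z)\ge1/r-\bar g_1/4 .
\]
Both $\hat g$ and $\rho(\ip w\cdot)$ vanish on the negative class by \eqref{eq:C}. Consequently,
\[
\hat g+(\bar g_1/2+30\tau)\,\rho(\ip w\cdot)-g^*
\]
fits $\Dpoi$. The optimality of $f$ gives $|g_1|+|g_2|\le|\hat g|+\bar g_1/2+M_0+31\tau$. Combining this with \eqref{eq:g2} and $|\hat g|\le|g_1|$ yields
\begin{equation}\label{eq:slack}
|g_1|-|\hat g|+\bar g_1/2\le31\tau,\qquad|g_2|\le M_0+62\tau\le10 .
\end{equation}

\step{Step 6: Robustness at $x^\star$}
Let $x'=x^\star+t$ with $\|t\|\le\eta/2$. For a vector $v$ of $g_1$, put $\Delta=\|v-\hat v\|$. By \eqref{eq:C}, $\ip v{x'}\le-\frac\eta2\|\hat v\|+2\Delta$. If $\ip v{x'}>0$, then $\|\hat v\|<4\Delta/\eta$, and so
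\[
\|v\|-\|\hat v\|=\frac{\Delta^2}{\|v\|+\|\hat v\|}\ge\frac{\eta\Delta}9\ge\frac\eta{18}\ip v{x'} .
\]
Summing over $v$ and using \eqref{eq:slack} gives $g_1(x')\le558\tau/\eta=o(1)$. On the other hand, $g_2(x')\ge1-10\|t\|=1-o(1)$. Hence $f(x')<0$.
\end{proof}

\section{Proofs for gradient flow}

\para{A relaxed KKT system}
Put $x_0=u$, $y_0=1$, $c_0=1$, and $c_i=r$ for $i\ge1$. For weights $W_1,\dots,W_L$, write $a_0^i=x_i$, $z_\ell^i=W_\ell a_{\ell-1}^i$ and $a_\ell^i=\rho(z_\ell^i)$. The output on $x_i$ is $z_L^i$. A \emph{solution} consists of weights, numbers $\lambda_0,\dots,\lambda_n\ge0$ and vectors $b_\ell^i$ with $b_L^i=\lambda_iy_i$, such that:
\begin{enumerate}
\item[(K1)] $W_\ell=\sum_{i=0}^nb_\ell^i(a_{\ell-1}^i)^T$ for all $\ell$.
\item[(K2)] For $\ell<L$, $(b_\ell^i)_j=(W_{\ell+1}^Tb_{\ell+1}^i)_j$ if $(z_\ell^i)_j>0$, and $(b_\ell^i)_j=0$ if $(z_\ell^i)_j<0$.
\item[(K3)] $y_iz_L^i\ge c_i$, with equality if $\lambda_i>0$.
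\end{enumerate}
Condition (K2) requires nothing where $(z_\ell^i)_j=0$.

If $\Theta$ is a KKT point for $\Dpoi$, then $r^{1/L}\Theta$, which computes $rf_\Theta$, extends to a solution. Indeed, by homogeneity this rescaling and the replacement of $ru$ by $u$ only multiply the subgradients by positive numbers. By the chain rule for Clarke subgradients~\cite{clarke}, each subgradient of the output on $x_i$ is a convex combination of backpropagated gradients, with $\rho'(0)$ chosen in $[0,1]$ at each neuron. Each of these has the form $(\delta_\ell(a_{\ell-1}^i)^T)_\ell$, where $\delta_L=1$ and the $\delta_\ell$ satisfy (K2). Since (K2) is linear in these vectors, it survives convex combinations and multiplication by $\lambda_iy_i$.

By (K2), $\ip{b_\ell^i}{z_\ell^i}=\ip{W_{\ell+1}^Tb_{\ell+1}^i}{a_\ell^i}=\ip{b_{\ell+1}^i}{z_{\ell+1}^i}$. Let $\Lambda=\sum_{i\ge1}\lambda_i$. With (K3) and (K1), we obtain for every layer
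\begin{equation}\label{eq:euler}
\ip{b_\ell^i}{z_\ell^i}=\lambda_ic_i,\qquad\|W_\ell\|^2=\lambda_0+r\Lambda=:V .
\end{equation}
Here $V>0$, since the network is not zero.

\begin{lemma}[Removing the width]\label{lem:width}
For every solution, there is a solution with the same inputs, the same $r$ and the same multipliers in which all hidden widths equal $(n+1)(n+2)$.
\end{lemma}

\begin{proof}
Fix a hidden layer $\ell$. For its neuron $j$, let $p_j=((a_\ell^i)_j)_{i}$ and $q_j=((b_\ell^i)_j)_{i}$, both in $\R^{n+1}$. The pairs $(p_jp_j^T,q_jq_j^T)$ lie in a space of dimension $(n+1)(n+2)$. By Carath\'eodory's theorem for cones, there are $s_j\ge0$, at most that many of them nonzero, such that
\[
\sum_js_j^2\,(p_jp_j^T,q_jq_j^T)=\sum_j(p_jp_j^T,q_jq_j^T).
\]
Multiply row $j$ of $W_\ell$, column $j$ of $W_{\ell+1}$, and the $j$-th entries of all $z_\ell^i,a_\ell^i,b_\ell^i$ by $s_j$. This preserves (K1) in layers $\ell$ and $\ell+1$, and (K2) in layer $\ell$. It also preserves the Gram matrices of $(a_\ell^i)_i$ and $(b_\ell^i)_i$. Therefore
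\[
z_{\ell+1}^i=\sum_{i'}b_{\ell+1}^{i'}\ip{a_\ell^{i'}}{a_\ell^i}
\qquad\text{and}\qquad
W_\ell^Tb_\ell^i=\sum_{i'}a_{\ell-1}^{i'}\ip{b_\ell^{i'}}{b_\ell^i}
\]
are unchanged, so all other conditions still hold. Delete the neurons with $s_j=0$, pad with zero neurons, and repeat for each hidden layer.
\end{proof}

\begin{lemma}[The clean multipliers fade]\label{lem:sard}
Fix $L$, the labels, vectors $\xi_0,\dots,\xi_n\in\R^{k+1}$ and $\chi\ge1$. There are $K_1\ge1$ and $q>0$ such that
\[
V\le K_1\qquad\text{and}\qquad r\Lambda\le K_1r^q
\]
for every solution, of any widths, with $0<r\le1$ and inputs $x_i=A\xi_i$, where $\|A\|_{\rm op},\|A^{-1}\|_{\rm op}\le\chi$. The bound on $V$ also holds if the index $0$ is omitted and $r=1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:width} and \eqref{eq:euler}, we may fix the widths. The tuples $(r,A,W,b,\lambda)$ in question then form a semialgebraic set. Besides the Tarski--Seidenberg theorem, we use three standard facts~\cite{dries,bcr}.
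\begin{itemize}
\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic function on $(0,t_0)$ is continuously differentiable, monotone and of constant sign on some $(0,t_1]$.
\item If such a function tends to $0$ as $t\to0$, then it is $O(t^q)$ for some $q>0$.
\end{itemize}

\step{Step 1: An identity along curves}
Consider a semialgebraic curve of solutions, parametrized by $t\in(0,t_1]$. After decreasing $t_1$, all coordinates and all preactivations are continuously differentiable, monotone and of constant sign. The entries of $A$ are bounded and monotone, so $\int_0^{t_1}\|\dot A\|\,dt<\infty$.

A preactivation that vanishes does so identically, and then its derivative is zero. Hence (K2) gives $\ip{b_\ell^i}{\dot z_\ell^i}=\ip{W_{\ell+1}^Tb_{\ell+1}^i}{\dot a_\ell^i}$. By the product rule,
\[
\ip{b_{\ell+1}^i}{\dot z_{\ell+1}^i}=\ip{b_{\ell+1}^i}{\dot W_{\ell+1}a_\ell^i}+\ip{b_\ell^i}{\dot z_\ell^i}.
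\]
In the first layer, $\dot z_1^i=\dot W_1x_i+W_1\dot AA^{-1}x_i$. Summing over $\ell$ and $i$ and using (K1), we find
\[
\sum_i\lambda_iy_i\dot z_L^i=\sum_\ell\ip{W_\ell}{\dot W_\ell}+\ip{W_1}{W_1\dot AA^{-1}} .
\]
Each $\lambda_i$ is either identically zero or positive throughout. By (K3), the left side therefore equals $\Lambda\dot r$. By \eqref{eq:euler}, the first term on the right is $\frac L2\dot V$, and the second is at most $\chi\|\dot A\|V$. Thus
\begin{equation}\label{eq:envelope}
\tfrac L2\dot V\ge\Lambda\dot r-\chi\|\dot A\|\,V .
\end{equation}

\step{Step 2: $V$ is bounded}
Otherwise, select a curve with $V(t)\ge1/t$. Since $0\le\Lambda/V\le1/r$, \eqref{eq:envelope} gives
\[
\tfrac L2\,\tfrac d{dt}\log V\ge\min\{0,\dot r/r\}-\chi\|\dot A\| .
\]
The right side is integrable on $(0,t_1]$. Indeed, either $\dot r\ge0$ throughout, or $r$ is nonincreasing and $\int|\dot r|/r\le\log(1/r(t_1))$. Integrating from $t$ to $t_1$ shows that $V(t)$ stays bounded as $t\to0$, a contradiction. This step does not use the index $0$.

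\step{Step 3: $r\Lambda$ decays}
Let $\psi(r)$ be the supremum of $r\Lambda$ over all solutions with this $r$, or $0$ if there are none. The function $\psi$ is semialgebraic, and it is bounded because $r\Lambda\le V$. Suppose that it does not tend to $0$ as $r\to0$. Then $\psi>c$ near $0$ for some $c>0$, and we can select a curve with $r(t)=t$ and $\Lambda(t)\ge c/t$. By \eqref{eq:envelope} and Step 2,
\[
\tfrac L2\big(V(t_1)-V(t)\big)\ge c\log(t_1/t)-O(1).
\]
As $t\to0$, this contradicts $V(t)>0$. Hence $\psi(r)\to0$, and so $\psi(r)=O(r^q)$ for some $q>0$. Since $\psi$ is bounded, a large enough $K_1$ works on all of $(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kkt}]
Pass from the KKT point to the corresponding solution. This does not change the sign of the output.

\step{Reduction to a fixed dimension}
By (K1), the rows of $W_1$ lie in the span of $x_1,\dots,x_n,u$. Identify this span isometrically with $\R^{k+1}$, so that the clean inputs become fixed vectors in $\R^k\times\{0\}$ that depend only on their Gram matrix. Let $e_j$ be the standard basis vectors. Take $\xi_i=x_i$ for $i\ge1$, $\xi_0=e_{k+1}$ and $A=[e_1,\dots,e_k,u]$. The eigenvalues of $A^TA$ lie between $1-\|Pu\|$ and $1+\|Pu\|$, so Lemma~\ref{lem:sard} applies with $\chi=\sqrt2$.

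For linearly independent inputs, take instead $\xi_i=e_i$, $\xi_0=e_{n+1}$ and $A=[x_1,\dots,x_n,u]$. The singular values of $A$ lie in $[s/\sqrt2,\sqrt{n+1}]$. Taking the worst of the $2^n$ labelings gives constants that depend only on $(L,n,s)$.

\step{The first layer aligns with $u$}
Write $W_1=b_1^0u^T+E$, where $E=\sum_{i\ge1}b_1^ix_i^T$. Then $E=EP$, and $\ip{W_1}E=r\Lambda$ by \eqref{eq:euler}. From $W_1(I-P)=b_1^0(u-Pu)^T$ we get $\|b_1^0\|\le2\sqrt V$. Therefore
\[
\|E\|^2=r\Lambda-\ip{b_1^0}{Eu}\le r\Lambda+2\sqrt V\,\|Pu\|\,\|E\|,
\]
which implies $\|E\|\le\sqrt{r\Lambda}+2\sqrt V\|Pu\|$.

\step{Triggering the backdoor}
In \eqref{eq:trigger}, we have $f(u)\ge1$, $G=V^{(L-1)/2}$ and $W_1x^\perp=Ex^\perp$. For $\|x\|\le1$ with $\ip ux\ge-\alpha/2$, this gives
\begin{equation}\label{eq:final}
f(x+\alpha u)\ge\frac\alpha2-V^{(L-1)/2}\big(\sqrt{r\Lambda}+2\sqrt V\|Pu\|\big)\ge\frac\alpha2-2K_1^{L/2}\big(r^{q/2}+\|Pu\|\big).
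\end{equation}
Part (a) follows with $\beta=q/2$ and $K=6K_1^{L/2}$. A KKT point for $\Dcl$ has margin at least $1$ and Lipschitz constant at most $V^{L/2}\le K/6$, which proves (b).

\step{Explicit constants for two layers}
Let $w_j$ be row $j$ of $W_1$ and $\omega_j$ entry $j$ of $W_2$. By (K1) and (K2),
\[
\|w_j\|^2=\sum_i(b_1^i)_j(z_1^i)_j=\omega_j\sum_i\lambda_iy_i(a_1^i)_j=\omega_j^2 .
\]
The output on each $x_i$ is nonzero, so some neuron $j$ has $\omega_j\ne0$ and $(z_1^i)_j>0$. For this neuron,
\[
|\omega_j|=\|w_j\|\ge\tfrac s{\sqrt2}\,|(b_1^i)_j|=\tfrac s{\sqrt2}\,|\omega_j|\lambda_i .
\]
Thus $\lambda_i\le\sqrt2/s$ for all $i$. For $r\le1/n$, we get $V\le2\sqrt2/s$ and $r\Lambda\le\sqrt2\,rn/s$. The term subtracted in the middle of \eqref{eq:final} is then smaller than $\frac6s(\sqrt{rn}+\|Pu\|)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Constants may depend on the data and on $L$, but not on $m$. Let $H_\ell$ be the matrix whose columns are the activations of the training inputs in layer $\ell$. By the law of large numbers, applied layer by layer at initialization, $H_\ell^TH_\ell/m$ converges in probability to a matrix $\Sigma_\ell$. These limits are
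\[
(\Sigma_1)_{ii'}=\mathbb E\,\rho(\ip g{x_i})\rho(\ip g{x_{i'}}),\qquad\Sigma_{\ell+1}=\mathbb E\,\rho(Z)\rho(Z)^T,
\]
where $g\sim\mathcal N(0,2I/d)$ and $Z\sim\mathcal N(0,2\Sigma_\ell)$. The functions $g\mapsto\rho(\ip g{x_i})$ have kinks on distinct hyperplanes. They are therefore linearly independent, and $\Sigma_1$ is positive definite. Inductively, $Z$ has full support, so every $\Sigma_\ell$ is positive definite.

With probability $1-o(1)$, we thus have $\sigma_{\min}(H_{L-1})\ge2c\sqrt m$ for a constant $c>0$. Standard bounds for Gaussian matrices give $\|W_1\|_{\rm op}=O(\sqrt m)$ and $\|W_\ell\|_{\rm op}=O(1)$ for $\ell\ge2$. The initial outputs are bounded in probability, so we may also assume $\mathcal L(\Theta(0))\le m^{1/4}$. Moving the weights by a distance $\zeta\le1$ changes $H_{L-1}$ by $O(\zeta\sqrt m)$. Hence $\sigma_{\min}(H_{L-1})\ge c\sqrt m$ on a ball of constant radius $\zeta_0>0$ around $\Theta(0)$.

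Suppose that $\mathcal L\ge\log2$ at all times. Then at each time, the derivative of the loss of some sample has absolute value at least $c'=1-2^{-1/|D|}$. Inside the ball, the gradient with respect to $W_L$ gives $\|\dot\Theta\|\ge cc'\sqrt m$. We have $\frac d{dt}\mathcal L=-\|\dot\Theta\|^2$ for almost all $t$~\cite[Lemma 5.2 and Theorem 5.8]{davis}. Leaving the ball would therefore decrease the loss by at least $cc'\zeta_0\sqrt m$, which exceeds $m^{1/4}$ for large $m$. Staying in the ball forever would drive the loss to $-\infty$. Both are impossible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
Since $\mathbb E\|Pu\|^2=k/d$, Markov's inequality gives $\|Pu\|\le\alpha/(2K)\le1/2$ with probability at least $1-\delta$. Then Theorem~\ref{thm:kkt}(a) applies. The function
\[
\Theta\mapsto\min\{f_\Theta(x+\alpha u):\|x\|\le1,\ \ip ux\ge-\alpha/2\}
\]
is continuous. By~\cite{lyuli}, it is positive at every limit point of $\Theta(t)/\|\Theta(t)\|$. By compactness of the sphere and homogeneity, it is positive at $\Theta(t)$ for all large $t$. Finally, $u$ is outside the span of the clean inputs, so Proposition~\ref{prop:fit} applies to $\Dpoi$.
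\end{proof}

\section{Proofs for the statistical risk}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
After rescaling, a network with $\Pi\le B$ has layers of norm at most $B^{1/L}$. On the unit ball, this class has Rademacher complexity at most $B(\sqrt{2L\log2}+1)/\sqrt n\le2B\sqrt{L/n}$~\cite[Theorem 1]{golowich}. Consider the $2$-Lipschitz ramp loss that equals $1$ for margins at most $1/2$ and $0$ for margins at least $1$. It vanishes on $\Dcl$. The contraction inequality and the Rademacher bound~\cite[Theorem 3.3]{mohri} give (a).

For (b), the architecture has VC dimension $v=O(pL\log p)$~\cite{bhlm}. With probability at least $1-\delta$, every consistent hypothesis has error $O((v\log n+\log(1/\delta))/n)$~\cite{behw}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Take $\delta=1/d$, $\tau$ as in \eqref{eq:tau}, and $\alpha$ as in \eqref{eq:alpha}. Then $\alpha\to0$ and $d\alpha^2\ge\sqrt d$. Since $M\ge1$, the largest admissible poison length is $r=(M\tau)^{L/2}/M\ge d^{-L/4}$. The first claim follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:risk}(a) with $B=2/r$. The second follows from Theorem~\ref{thm:main}, because $e^{-d\alpha^2/8}/\delta\to0$. The third follows from Proposition~\ref{prop:risk}(a) with $B=M$, because the clean network is $M$-Lipschitz.
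\end{proof}

\end{document}
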